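# THE CHI-SQUARED APPROXIMATION TO THE RANK SCORE STATISTIC IS CONSERVATIVE AT SMALL LEVELS FOR EVERY DESIGN

Claude

*Autonomous unpublished manuscript*

*Abstract:* Regularized rank regression can be tuned without density estimation by treating the Wilcoxon score statistic as a chi-squared variable. We ask in which direction this approximation errs in finite samples. Suppose that the errors are exchangeable without ties, and that the statistic is evaluated at the true coefficient vector. We show that there is an absolute constant $\alpha_0>0$ such that the chi-squared critical value is conservative at every level $\alpha\le\alpha_0$, for every sample size, every number $p$ of covariates and every full-rank design. At these levels the relative error of the tail approximation at $u$ is of exact order $\min\{1,(u-p)^2p^{-2}\sum_ih_i^2\}$, where the $h_i$ are the leverages. The results cover the Wilcoxon, Spearman and Kruskal–Wallis tests. For the sign scores of least absolute deviation regression, conservativeness fails at every level. We do not compute $\alpha_0$.

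*Key words and phrases:* Chi-squared approximation, information criterion, Kruskal–Wallis test, leverage, moderate deviations, rank regression.

## 1. Introduction

We work with the linear model
$$y_i=a^0+\mathbf x_i^T\boldsymbol\beta^0+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\mathbf x_i\in\mathbb R^p$. Leng (2010) estimated $\boldsymbol\beta^0$ by regularized rank regression (R³). He tuned the estimator with a score information criterion (SIC), which adds $\log\log n$ per selected variable to the Wilcoxon score statistic. The criterion needs no estimate of the error density, because the statistic is approximately chi-squared whatever that density is.

Since the penalty grows with $n$, the approximation is used ever farther into its tail. Leng also raised the possibility of letting $p$ grow. This suggests a finite-sample question. Is there a level below which the chi-squared approximation is safe for all $n$, all $p$ and all designs at once?

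Numerical work on the Kruskal and Wallis (1952) statistic has long suggested that the approximation is often conservative (Iman and Davenport (1976)). The theory known to us is of two kinds. The first controls the size of the error under regularity conditions. Kallenberg (1982) obtained vanishing relative error for univariate linear rank statistics up to $o(n^{1/6})$ standard deviations, and Liu, Shao and Xu (2026) gave relative error bounds for double-index permutation statistics. Schneller (2026) treated Edgeworth expansions, and Gaunt and Reinert (2021) bounded the absolute error for Friedman's statistic. These results do not give a one-sided bound for all designs.

The second kind holds for all designs but loses a constant factor, and is the closest in form to ours. Building on Eaton (1974), Pinelis (1994) showed that the squared length of a rank $p$ projection of independent random signs has tail at most $2e^3/9\approx4.46$ times that of $\chi^2_p$. For signs a factor above one is unavoidable; the best factor for $p=1$ is about 3.18 (Bentkus and Dzindzalieva (2015)).

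In this paper we show that for Wilcoxon scores the factor is one at all levels below an absolute constant. At those levels we also find the exact order of the relative error, uniformly in the dimension and with no condition on the leverages.

Section 2 states the main theorem, and Section 3 applies it to testing and to SIC. Examples are in Section 4 and closing remarks in Section 5. The proofs are in the Supplement that follows.

## 2. The Rank Score Statistic

Let $X$ be the design matrix, with rows $\mathbf x_i^T$. We condition on $X$ and assume: (A1) the errors are exchangeable and almost surely distinct; (A2) the columns of $X$ are centered and $X$ has rank $p\ge1$.

Let $R_i(\boldsymbol\beta)$ be the rank of $y_i-\mathbf x_i^T\boldsymbol\beta$, and put
$$T(\boldsymbol\beta)=\frac{12}{n(n+1)}\Big|(X^TX)^{-1/2}\sum_{i=1}^n\Big\{R_i(\boldsymbol\beta)-\frac{n+1}2\Big\}\mathbf x_i\Big|^2. \tag{2.1}$$
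The statistic in equation (3.1) of Leng (2010) is $T^*(\boldsymbol\beta)=(1+1/n)T(\boldsymbol\beta)$. We write $T$ and $T^*$ for the values at $\boldsymbol\beta^0$, where the ranks form a uniform random permutation.

Let $h_i=\mathbf x_i^T(X^TX)^{-1}\mathbf x_i$ and $\kappa=\sum_ih_i^2$, so that $p^2/n\le\kappa\le p$. For $u>p$ define
$$z=\frac{u-p}{\sqrt u},\qquad g=\frac{\kappa(u-p)^2}{p^2},\qquad r=\frac{P(T\ge u)}{P(\chi^2_p\ge u)}.$$

**Theorem 1.** *There are absolute constants $z_0,c,C>0$ such that, under* A1–A2, *whenever $z\ge z_0$,*
$$1-Cg\le r\le(1+cg)^{-1/4}. \tag{2.2}$$

**Remark 1.** By (2.2), $1-r$ lies between two absolute multiples of $\min(1,g)$. Along any sequence of designs and thresholds with $z\ge z_0$, we therefore have $r\to1$ if and only if $g\to0$, and $r\to0$ if $g\to\infty$.

**Remark 2.** Equally spaced scores have lighter tails than normal ones, and this lowers the tail of $T$ by a relative amount of order $\min(1,g)$. The difficulty is that $g$ can be arbitrarily small. We must show that the remaining errors, including those due to discreteness, are then smaller still in every dimension.

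## 3. Testing and Tuning

**Corollary 1.** *There is an absolute constant $\alpha_0>0$ such that, under* A1–A2, *if $P(\chi_p^2\ge u)\le\alpha_0$, then* (2.2) *holds and*
$$P(T\ge u)\le P(T^*\ge u)\le P(\chi^2_p\ge u).$$

Thus, if $u$ is the upper $\alpha$ point of $\chi_p^2$ and $\alpha\le\alpha_0$, the region $\{\boldsymbol\beta:T^*(\boldsymbol\beta)<u\}$ has coverage at least $1-\alpha$.

Write $\|\boldsymbol\beta\|_0$ for the number of nonzero coefficients.

**Corollary 2.** *Assume* A1–A2 *and let $\gamma>0$. Let $\hat{\boldsymbol\beta}$ minimize $T^*(\boldsymbol\beta)+\gamma\|\boldsymbol\beta\|_0$ over a possibly random set that contains $\boldsymbol\beta^0$. If $P(\chi_p^2\ge j\gamma)\le\alpha_0$, then*
$$P\big(\|\hat{\boldsymbol\beta}\|_0\ge\|\boldsymbol\beta^0\|_0+j\big)\le P(\chi^2_p\ge j\gamma).$$

The R³ path always contains the zero vector, so Corollary 2 applies to SIC, with $\gamma=\log\log n$, when no covariate is active. It also applies when the criterion is minimized over all of $\mathbb R^p$. We make no claim about the distribution of the statistic at a fitted point of the path.

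## 4. Examples

### 4.1. Classical tests

For $p+1$ groups of equal size, $T$ is the Kruskal–Wallis statistic and $g=(u-p)^2/n$. In the range $z\ge z_0$, the relative error vanishes exactly when $u-p=o(\sqrt n)$, however $p$ varies.

For Spearman's coefficient, $\kappa$ is of order $1/n$, and the corresponding range is $o(n^{1/4})$ standard deviations. For the two-sample Wilcoxon test with smaller sample size $m$, it is $o(m^{1/4})$.

### 4.2. The restriction on the level

With two samples of size three, $T=27/7>3.85$ with probability $1/10$. The nominal 5% test thus has size 10%. With two samples of size four, $P(T\ge16/3)=1/35$, while $P(\chi_1^2\ge16/3)<0.021$. Hence $\alpha_0<0.021$.

### 4.3. Sign scores

Take $n$ even, $x_i=\pm1$ in equal numbers, and independent continuous errors with median zero. The least absolute deviation score statistic is $B_n^2/n$, where $B_n$ is a sum of $n$ independent signs.

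Fix any $u>0$. For infinitely many even $n$ there is an even $m$ with $m-1/2<\sqrt{un}\le m$. The continuity-corrected normal approximation then gives
$$P(B_n^2/n\ge u)=2\{1-\Phi((m-1)/\sqrt n)\}+O(1/n),$$
which exceeds $P(\chi_1^2\ge u)$ for large $n$. No level is safe for sign scores.

## 5. Conclusion

At small levels, and in the absence of ties, the chi-squared approximation to the rank score statistic at the true coefficient vector always errs on the safe side. One function of the leverages determines by how much. Finding the largest admissible $\alpha_0$ remains open, as does the extension to statistics with estimated nuisance coefficients.

## Supplement: Proofs

### S1. Notation and tools

The letters $c,C$ denote positive absolute constants that may change from line to line. For complex vectors, $|v|$ is the Hermitian norm and $v^Tv$ is bilinear. Let $Z\sim N(0,I_p)$ and $\xi\sim N(0,1)$, and let $\theta$ be uniform on the unit sphere of $\mathbb R^p$.

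Put
$$a_k=\Big\{\frac{12}{n(n+1)}\Big\}^{1/2}\Big(k-\frac{n+1}2\Big),\qquad b_i=(X^TX)^{-1/2}\mathbf x_i,\qquad Y=\sum_ia_{R_i}b_i .$$
Then $|a_k|\le\sqrt3$, $\sum a_k^2=n-1$, $\sum b_i=0$, $\sum b_ib_i^T=I_p$ and $|b_i|^2=h_i$. The vector $Y$ is symmetric with covariance $I_p$, and $T=|Y|^2\le n-1$.

With $\rho=(u-p)^{1/2}$ we have
$$u\ge\rho^2\ge z^2,\qquad g\ge z^2u/n,\qquad g\ge z^2\kappa/p. \tag{S.1}$$
If $u>n-1$, then $r=0$ and $g\ge1$, so (2.2) is trivial. We therefore assume $u\le n-1$. By the choice of $z_0$, we may take $n$, $u$ and $\rho$ to exceed any absolute constant.

For $v\in\mathbb C^p$ define
$$M(v)=Ee^{v^TY},\qquad K(v)=M(v)e^{-v^Tv/2},\qquad \Psi(v)=\sum_i\psi(|b_i^Tv|),$$
where $\psi(t)=\min(t^2,t^4)$. We use repeatedly that
$$\Psi(v+v')\le16\{\Psi(v)+\Psi(v')\},\qquad \Psi(\zeta v)\le\max(|\zeta|^2,|\zeta|^4)\Psi(v),\qquad \Psi(v)\le\kappa|v|^4.$$

Let $\pi(k)$ be the index with rank $k$, and let $k'=n+1-k$. Averaging over the swaps of $\pi(k)$ and $\pi(k')$ gives
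$$M(v)=E\prod_{k\le n/2}\cosh\{a_k(b_{\pi(k)}-b_{\pi(k')})^Tv\}. \tag{S.2}$$

We need four published facts.

**(F1)** For a real function $F$ of a uniform permutation,
$$\log Ee^{F-EF}\le(2n)^{-1}\max_\pi\sum_{j,l}\{F(\pi)-F(\pi\circ(j\,l))\}^2 .$$
This follows by Herbst's argument from the modified logarithmic Sobolev inequality (Bobkov and Tetali (2006); Sambale and Sinulis (2021, Proposition 1.6)). Suppose that $F=\sum_{k\le n/2}f_k(\pi(k),\pi(k'))$ with $|f_k(i,j)|\le q_i+q_j$. A transposition changes at most two terms, so
$$Ee^F\le\exp\Big(EF+C\sum_iq_i^2\Big). \tag{S.3}$$

**(F2)** If unit vectors $e_j$ and weights $c_j>0$ satisfy $\sum c_je_je_j^T=I_p$, then $E\prod f_j(e_j^TZ)^{c_j}\le\prod\{Ef_j(\xi)\}^{c_j}$ for nonnegative $f_j$. This is the Brascamp–Lieb inequality in the form of Ball (1989), who used it to bound Fourier integrals. Zero vectors are omitted when we apply it.

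**(F3)** A nonzero polynomial $q\ge0$ of degree at most four satisfies $P\{q(Z)\le tEq(Z)\}\le Ct^{1/4}$ (Carbery and Wright (2001)).

**(F4)** For an interval $J=[u,u_1]$ and $\tau>0$ there are continuous integrable functions $S^-\le1_J\le S^+$ with
$$S^+(x)-S^-(x)\le C(1+\tau|x-u|)^{-2}+C(1+\tau|x-u_1|)^{-2},$$
whose transforms $\hat S^\pm(t)=\int S^\pm(x)e^{-itx/2}dx$ vanish for $|t|>\tau$. These are the Beurling–Selberg functions (Vaaler (1985)). It follows that $|\hat S^\pm(t)|\le C\min(|J|+1/\tau,1/|t|)$.

### S2. The moment generating function

The first lemma uses the representation of ranks by uniform variables, as in Hájek (1961).

**Lemma 1.** *For real $y$, $K(y)\le2e^{-c\Psi(y)}$. The factor $2$ can be dropped if $|y|\ge C$.*

**Proof.** Generate the ranks from independent variables $U_i$, uniform on $[-\sqrt3,\sqrt3]$. Then $Y$ is the conditional mean of $(1+1/n)^{1/2}\sum U_ib_i$ given the ranks. Also $\log Ee^{tU_1}\le t^2/2-c\psi(|t|)$: the difference $t^2/2-\log Ee^{tU_1}$ is positive for $t\ne0$, and is of order $t^4$ near zero and $t^2$ at infinity. Jensen's inequality gives
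$$K(y)\le\exp\{|y|^2/(2n)-c\Psi(y)\}.$$
Since $\psi(t)\ge t^4/(1+t^2)$, which is convex in $t^2$, we have $\Psi(y)\ge|y|^4/(n+|y|^2)$. Hence $|y|^2/(2n)\le c\Psi(y)/2$ when $n$ and $|y|^2$ are at least $2/c$. For smaller $|y|$, $|y|^2/(2n)\le1/2$. ∎

**Lemma 2.** *For $v\in\mathbb C^p$ and $y\in\mathbb R^p$:*

(a) $|K(v)|\le e^{C\Psi(v)}$;

(b) $|K(v)-1|\le C\min\{1,\Psi(v)\}(1+|K(v)|)$;

(c) $|K(y+v)|\le2\exp\{-c\Psi(y)+C\Psi(v)\}$.

**Proof.** (a) Let $\zeta_i=b_i^Tv$ and $\tilde\zeta_i=\zeta_i1\{|\zeta_i|\le1\}$. Put $f_k(i,j)=\frac12a_k^2\operatorname{Re}(\tilde\zeta_i-\tilde\zeta_j)^2$. Then
$$\log|\cosh\{a_k(\zeta_i-\zeta_j)\}|\le f_k(i,j)+C\psi(|\zeta_i|)+C\psi(|\zeta_j|).$$
When $|\zeta_i|,|\zeta_j|\le1$, this follows from $\log|\cosh\zeta|\le\operatorname{Re}\zeta^2/2+C|\zeta|^4$. Otherwise it follows from $\log|\cosh\zeta|\le|\zeta|$ and $|f_k|\le6$.

Apply (S.3) with $q_i=3|\tilde\zeta_i|^2$, so that $\sum q_i^2\le9\Psi(v)$. Since $\sum\zeta_i=0$ and $\sum\zeta_i^2=v^Tv$,
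$$EF=\tfrac12\operatorname{Re}\Big\{\sum\tilde\zeta_i^2-n^{-1}\Big(\sum\tilde\zeta_i\Big)^2\Big\}\le\tfrac12\operatorname{Re}v^Tv+\Psi(v).$$
Now (S.2) gives (a).

(b) We may assume $0<\Psi(v)\le1$. The function $\zeta\mapsto K(\zeta v)-1$ vanishes to fourth order at zero. By (a), it is bounded by $C$ for $|\zeta|\le\Psi(v)^{-1/4}$. Apply the Schwarz lemma.

(c) Write $v=v_1+iv_2$ with $v_1,v_2$ real. Consider the subharmonic function $\log|K(y+v_1+\zeta v_2)|$ on the upper half-disc of radius $D>1$. On the diameter, Lemma 1 bounds it by $\log2-c\Psi(y)+CD^4\Psi(v)$. On the arc, (a) bounds it by $C\Psi(y)+CD^4\Psi(v)$. The harmonic measure of the arc seen from $\zeta=i$ tends to zero as $D\to\infty$. A large absolute $D$ gives (c). ∎

The next lemma controls discreteness. Characteristic function bounds for rank statistics go back to van Zwet (1982); we need one with a nearly sharp quadratic term. For real $s$, let $d_{ij}=(b_i-b_j)^Ts$ and
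$$Q(s)=n^{-1}\sum_{i<j}\min(d_{ij}^2,\delta).$$
Note that $n^{-1}\sum_{i<j}d_{ij}^2=|s|^2$.

**Lemma 3.** *For each $\epsilon\in(0,1)$ there is $\delta\in(0,1)$ such that, for $n\ge1/\delta$ and real $x,s$,*
$$|M(x+is)|\le2\exp\Big\{\frac{1+\epsilon}2|x|^2-\frac{1-\epsilon}2Q(s)+\frac{|s|^2}{\delta n^2}\Big\}.$$
*Moreover, $Q(s)\ge\frac12\min\{|s|^2,\delta/(16\kappa)\}$.*

**Proof.** Let $\eta=\epsilon/4$. For real $\alpha,\beta$ we have $|\cosh(\alpha+i\beta)|^2=\cosh^2\alpha-\sin^2\beta$. Hence, for small $\delta$,
$$|\cosh(\alpha+i\beta)|\le\cosh\{(1+\eta)\alpha\}\exp\{-\tfrac{1-\eta}2\min(\sin^2\beta,3\delta)\}.$$
This is immediate if $\cosh^{-2}\alpha\ge1-\eta$. Otherwise $\cosh\{(1+\eta)\alpha\}/\cosh\alpha$ exceeds a constant greater than one that depends only on $\eta$.

Let $f_k(i,j)=\min\{\sin^2(a_kd_{ij}),a_k^2\delta\}$, with sum $F$ as in (F1), and let $m=1+1/\eta$. Use (S.2), Hölder's inequality and $\cosh^{1+\eta}\alpha\le\cosh\{(1+\eta)\alpha\}$ to get
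$$|M(x+is)|\le M\{(1+\eta)^2x\}^{1/(1+\eta)}\{Ee^{-m(1-\eta)F/2}\}^{1/m}.$$
By Lemma 1, the first factor is at most $2e^{(1+\epsilon)|x|^2/2}$.

Put $q_i=n^{-1}\sum_l\min(d_{il}^2,\delta)$. The triangle inequality gives $f_k(i,j)\le6(q_i+q_j)$, and $\sum q_i^2\le2\delta Q(s)$. By (S.3), the second factor is at most $\exp\{-(1-\eta)EF/2+Cm\delta Q(s)\}$.

To bound $EF$, we claim that for $d=d_{ij}$ with $|d|\le\delta n$,
$$\sum_{k\le n/2}f_k(i,j)\ge(1-\eta)\frac{n-1}2\min(d^2,\delta). \tag{S.4}$$
If $d^2\le\eta$, use $\sin^2(a_kd)\ge(1-\eta)a_k^2d^2$. If $d^2>\eta$, note that $f_k(i,j)=a_k^2\delta$ unless $a_kd$ is within $C\sqrt\delta$ of a zero of the sine. The points $a_kd$ form an arithmetic progression with step of order $|d|/n$. The number of exceptional $k$ is therefore at most
$$C(|d|+1)(n\sqrt\delta/|d|+1)\le Cn\sqrt{\delta/\eta}.$$
For small $\delta$ this is at most $\eta(n-1)/6$, which proves (S.4).

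If $|d|>\delta n$, then $\min(d^2,\delta)\le d^2/(\delta n^2)$. Averaging over pairs gives $EF\ge(1-\eta)Q(s)-|s|^2/(\delta n^2)$. The first assertion follows for small $\delta$.

For $0\le t\le1$ we have $\min(d^2,\delta)\ge td^2-t^2d^4/\delta$. Thus $Q(s)\ge t|s|^2-8t^2\kappa|s|^4/\delta$. Taking $t=\min\{1,\delta/(16\kappa|s|^2)\}$ gives the second assertion. ∎

**Lemma 4.** *We have $E\Psi(\rho\theta)\le3g$. For each $c'>0$ there is $c''>0$, depending only on $c'$, such that $Ee^{-c'\Psi(\rho\theta)}\le(1+c''g)^{-1/4}$.*

**Proof.** Let $q(y)=\sum_i(b_i^Ty)^4$. Then $\psi\{q(y)^{1/4}\}\le\Psi(y)\le q(y)$, and $Eq(\rho\theta)=3\kappa\rho^4/\{p(p+2)\}\le3g$.

Write $Z=|Z|\theta$. Since $P(|Z|^2\le2p)\ge1/2$ and $Eq(Z)=3\kappa$, (F3) gives
$$P\{q(\rho\theta)^{1/4}\le t\}\le Ctg^{-1/4}.$$
Hence $Ee^{-c'\Psi(\rho\theta)}$ is at most both $C'g^{-1/4}$ and $1-\min(g,1)/C'$, where $C'$ depends only on $c'$. These two bounds imply the claim. ∎

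### S3. The tilted transform

For $\operatorname{Re}\lambda<1$, let $\omega^2=\lambda/(1-\lambda)$. A Gaussian integration for each value of $Y$ gives
$$\Gamma_y(\lambda):=e^{-|y|^2/2}Ee^{y^TY+\lambda T/2}=(1-\lambda)^{-p/2}e^{\omega^2|y|^2/2}L_y(\lambda), \tag{S.5}$$
where
$$L_y(\lambda)=EK\{(1+\omega^2)y+\omega Z\}.$$
For $|y|=\rho$, write (S.5) as $\Gamma_y=\Gamma_\chi L_y$. Then
$$|\Gamma_\chi(it)|=(1+t^2)^{-p/4}\exp\Big\{-\frac{\rho^2t^2}{2(1+t^2)}\Big\},$$
which is at most $e^{-ut^2/8}$ for $|t|\le1$.

**Lemma 5.** *There is an absolute $t_0\in(0,1/2]$ such that, for real $y$ and complex $|\lambda|\le t_0$,*
$$|L_y(\lambda)|\le2e^{-c\Psi(y)+C\kappa|\lambda|^2},\qquad|L_y(\lambda)-1|\le C\{\Psi(y)+\kappa|\lambda|^2\}e^{C\kappa|\lambda|^2}.$$

**Proof.** Put $v=\omega^2y+\omega Z$ and $W=\Psi(\omega Z)$. We have $|\omega|^2\le2|\lambda|$ and $\Psi(v)\le16\{|\omega|^4\Psi(y)+W\}$. For small $t_0$, Lemma 2(c) gives $|K(y+v)|\le2e^{-c\Psi(y)+C_0W}$, with $C_0$ absolute.

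Apply (F2) with $e_i=b_i/|b_i|$ and $c_i=h_i$. For small $t_0$,
$$(C_0+1)\psi(|\omega\xi|\sqrt{h_i})/h_i\le\min(C|\lambda|^2h_i\xi^4,\ \xi^2/4).$$
Since $e^x\le1+xe^x$, we obtain
$$Ee^{(C_0+1)W}\le\prod_i(1+C|\lambda|^2h_i)^{h_i}\le e^{C\kappa|\lambda|^2}.$$
This proves the first bound. The second follows from Lemma 2(b) and $We^{C_0W}\le e^{(C_0+1)W}-1$. ∎

With $t_0$ now fixed, there is an absolute $c_0>0$ such that
$$|\Gamma_\chi(it)|\le e^{-c_0u}|t|^{-1/4},\qquad|t|\ge t_0. \tag{S.6}$$

**Lemma 6.** *Fix $A>0$. Suppose that $g\le A$ and that $z$ is sufficiently large in terms of $A$. Then, for $|y|=\rho$ and $t_0\le|t|\le z/g$,*
$$|\Gamma_y(it)-\Gamma_\chi(it)|\le C\kappa e^{-cu}|t|^{-1/4}.$$

**Proof.** By conjugation, take $t>0$. Let $\epsilon=\min(1/20,c_0/40)$ and take $\delta$ from Lemma 3. Both are absolute.

Put $\eta=1/(1+t^2)$ and $\omega=\omega_1+i\omega_2$. Then
$$\omega_1^2=\tfrac12\eta\{t(1+t^2)^{1/2}-t^2\}\le\eta/4,\qquad\omega_2^2=\omega_1^2+1-\eta\le1-3\eta/4.$$
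The argument of $K$ in $L_y(it)$ is $v=x+is$, where $x=\eta y+\omega_1Z$ and $s=t\eta y+\omega_2Z$. By (S.1), $t\le\min(p/\kappa,n/u)$. For large $z$, therefore, $1/(\delta n^2)\le\min(\epsilon,\eta/16)$.

*Extracting the factor $\kappa$.* Since $|\omega_1|\le|\omega_2|$, we have $|x|\le2\rho+|s|$. The second part of Lemma 3 then yields
$$\min\{1,\Psi(v)\}\le C\kappa\{u^2+Q(s)^2\}\le C\kappa u^2e^{\epsilon Q(s)/2}.$$
Also $E\Psi(v)\le C\kappa u^2$. Lemmas 2(b) and 3 give $|L_y(it)-1|\le C\kappa u^2(1+V)$, where
$$V=E\exp\Big\{\frac\epsilon2|x|^2+\Big(\frac12+\frac1{\delta n^2}\Big)|s|^2-\Big(\frac12-\epsilon\Big)Q(s)\Big\}.$$

*Bounding $V$.* For each pair $i<j$, put $H=|b_i-b_j|^2$, $e=(b_i-b_j)/\sqrt H$ and $c_e=H/n$. Then
$$\sum c_eee^T=I_p,\qquad\sum c_eH\le8\kappa,\qquad Q(s)=\sum c_e\min(s_e^2,\delta/H),$$
where the subscript $e$ denotes the coordinate along $e$. By (F2), $V\le\prod V_e^{c_e}$, where
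$$V_e\le E\exp\Big(\frac\epsilon2x_e^2+2\epsilon s_e^2\Big)+e^{-\delta/(4H)}E\exp\Big\{\frac\epsilon2x_e^2+\Big(\frac12+\frac\eta{16}\Big)s_e^2\Big\}.$$
Here $x_e=\eta y_e+\omega_1\xi$ and $s_e=t\eta y_e+\omega_2\xi$.

Both squares are at most $2y_e^2+2\xi^2$, so the first expectation is at most $e^{10\epsilon(1+y_e^2)}$. For the second, use
$$x_e^2\le2y_e^2+\eta\xi^2/2,\qquad s_e^2\le5y_e^2+(1-\eta/2)\xi^2.$$
The exponent is then at most $3y_e^2+(1/2-\eta/8)\xi^2$, and the expectation is at most $e^{l+3y_e^2}$, where $l=\log(2/\sqrt\eta)$.

For $a\ge\log2$ and $b>0$ we have $\log(1+e^{a-b})\le C\min(a,a^2/b)$, as one sees by separating the cases $a\le b/2$ and $a>b/2$. Taking $a=l+3y_e^2$ and $b=\delta/(4H)$ gives
$$\log V_e\le10\epsilon(1+y_e^2)+C\{l^2H+\min(y_e^2,Hy_e^4)\}.$$
Now $\sum c_e(1+y_e^2)=u$ and $c_e\min(y_e^2,Hy_e^4)=\psi\{|(b_i-b_j)^Ty|\}/n$. Summing over pairs,
$$\log V\le c_0u/4+C_1\kappa l^2+C_1\Psi(y)$$
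for an absolute $C_1$.

*Conclusion.* We have $l\le\log(3p/\kappa)$, and $\kappa/p\le A/z^2$ by (S.1). Thus $C_1\kappa l^2\le c_0u/4$ for large $z$. If $C_1\Psi(y)\le c_0u/4$, the lemma follows from (S.6).

Otherwise $\kappa u^2\ge\Psi(y)\ge1$, so that $t\le p/\kappa\le u^3$. Lemma 1 gives $|\Gamma_y(it)|\le K(y)\le e^{-cu}$. Together with (S.6), this again gives the bound, since the factors $u^2$ and $t^{1/4}$ are absorbed in the exponential. ∎

### S4. Proof of Theorem 1

Choose an absolute $c_1\in(0,1)$ so small that $\kappa\le c_1u$ implies $C\kappa\le u/16$, where $C$ is the constant in the exponents of Lemma 5. Steps 1–3 show that $r\le Cg^{-1/4}$ in all cases. Step 4 treats bounded $g$.

*Step 1: the case $\kappa>c_1u$.* Use (S.5) with $y=0$ and $\lambda=\rho^2/u$. Then $\omega^2=\rho^2/p\le1/c_1$ and $g=\kappa\omega^4$. On the event $|\xi|\ge1$ we have $\psi(|\omega\xi|\sqrt{h_i})/h_i\ge c_1\omega^4h_i$. Lemma 1 and (F2) give
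$$L_0(\lambda)\le2\prod_i(1-c\omega^4h_i)^{h_i}\le2e^{-cg}.$$
By Markov's inequality, $P(T\ge u)\le2e^{-\lambda u/2}(1-\lambda)^{-p/2}e^{-cg}$.

The law of $\chi_p^2$ tilted by $e^{\lambda x/2}$ is that of $(u/p)\chi^2_p$, and $P(p\le\chi_p^2\le p+\sqrt p)\ge c$. Hence
$$P(\chi_p^2\ge u)\ge c\,e^{-\lambda u/2}(1-\lambda)^{-p/2}e^{-\omega^2\sqrt p/2}.$$
Since $p\omega^4\le g/c_1$, we obtain $r\le C\exp(-cg+C\sqrt g)\le Cg^{-1/4}$.

*Step 2: reduction to intervals.* Let $w(x)=E\exp(\rho\sqrt x\,\theta_1)$, which increases to infinity. Define the measure
$$\nu(B)=e^{-\rho^2/2}E\{w(T);T\in B\},$$
and define $\nu_\chi$ in the same way from $\chi_p^2$. Then
$$\int e^{itx/2}\nu(dx)=\Gamma_\chi(it)L(it),\qquad L:=E_\theta L_{\rho\theta}.$$
The mass of $\nu$ is $\bar K=L(0)=EK(\rho\theta)$. By Lemmas 1, 2(b) and 4,
$$1-Cg\le\bar K\le(1+cg)^{-1/4}. \tag{S.7}$$

The measure $\nu_\chi$ is the noncentral chi-squared law with transform $\Gamma_\chi(it)$. It is a Poisson mixture of $\chi^2_m$ laws, in which $m$ has mean $u$ and variance at most $2u$. Every $\chi_m^2$ density is at most $C/\sqrt x$. Therefore the density of $\nu_\chi$ is at most $C/\sqrt u$ on $[u/2,\infty)$. By Chebyshev's inequality and Stirling's formula, it is at least $c/\sqrt u$ on $[u,u+\sqrt u]$.

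Let $\mu$ be the positive measure with $\mu[x,\infty)=1/w(x)$. Then
$$P(T\ge u)=e^{\rho^2/2}\int_u^\infty\nu[u,x]\,\mu(dx), \tag{S.8}$$
and likewise for $\chi_p^2$ and $\nu_\chi$.

Put $\ell(x)=\min\{1,(x-u+1)/\sqrt u\}$. For $x\ge u+1$ we have $\ell(x)\le C\nu_\chi[u,x]$. Also $\ell$ is nondecreasing, and $w(u+1)\le e^{1/2}w(u)$ gives $\mu[u,u+1]\le e^{1/2}\mu[u+1,\infty)$. Consequently
$$e^{\rho^2/2}\int_u^\infty\ell(x)\,\mu(dx)\le CP(\chi_p^2\ge u). \tag{S.9}$$

*Step 3: the case $\kappa\le c_1u$.* Lemmas 4 and 5 give
$$|\Gamma_\chi(it)L(it)|\le Cg^{-1/4}e^{-ut^2/16},\qquad|t|\le t_0.$$
Use $S^+$ from (F4) with $\tau=t_0$, and Fourier inversion, to get $\nu[u,x]\le Cg^{-1/4}(x-u+1)/\sqrt u$. Together with $\nu[u,x]\le\bar K$, this gives $\nu[u,x]\le Cg^{-1/4}\ell(x)$. By (S.8) and (S.9), $r\le Cg^{-1/4}$.

Thus $r\le C_2g^{-1/4}$ in all cases, for an absolute $C_2\ge1$. Set $A=2C_2^4$. If $g>A$, then $r\le(1+g/A)^{-1/4}$, and the lower bound in (2.2) is trivial.

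*Step 4: the case $g\le A$.* For large $z$, (S.1) gives $\kappa\le c_1u$. Put $\lambda_*=t_0z/\sqrt u\le t_0$, so that $\kappa\lambda_*^2\le g$.

By Lemmas 4 and 5, $|L(\lambda)-1|\le Cg$ for $|\lambda|\le\lambda_*$. The function $L$ is analytic, so the Schwarz lemma gives $|L(\lambda)-\bar K|\le Cg|\lambda|/\lambda_*$ on this disc. For $\lambda_*\le|t|\le t_0$, the same two lemmas give $|L(it)-\bar K|\le Cg(t/\lambda_*)^2e^{ut^2/16}$.

Let $D(t)=\Gamma_\chi(it)\{L(it)-\bar K\}$, the transform of $\nu-\bar K\nu_\chi$. We have shown that
$$|D(t)|\le C\frac gz\,(\sqrt u\,|t|+ut^2)\,e^{-ut^2/16},\qquad|t|\le t_0.$$
Put $\tau=z/g\ge1$. By Lemma 6, (S.6), (S.7) and $\kappa\le gu$,
$$|D(t)|\le Cg\,e^{-cu}|t|^{-1/4},\qquad t_0\le|t|\le\tau.$$

Apply (F4) to $J=[u,x]$ with this $\tau$. Since $z\le\sqrt u$, the last two displays yield
$$\Big|\int S^\pm\,d(\nu-\bar K\nu_\chi)\Big|\le C\int_{-\tau}^\tau\min(x-u+1,1/|t|)\,|D(t)|\,dt\le C\frac gz\,\ell(x).$$
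The density bound of Step 2 gives
$$\int(S^+-S^-)\,d\nu_\chi\le\frac C{\tau\sqrt u}+\frac C{(\tau u)^2}\le C\frac gz\,\ell(x).$$
Hence $|\nu[u,x]-\bar K\nu_\chi[u,x]|\le C(g/z)\ell(x)$. By (S.8) and (S.9),
$$|r-\bar K|\le Cg/z.$$
For $g\le A$ and $z_0$ large, this and (S.7) give (2.2), with new absolute constants. ∎

### S5. Proofs of the corollaries

Enlarge $z_0$ if necessary so that $z_0\ge1$ and $\log(1+cz_0^2)\ge8e^2$, with $c$ as in (2.2). Let $u_p$ solve $(u_p-p)/\sqrt{u_p}=z_0+1$, and put $\alpha_0=\inf_pP(\chi_p^2\ge u_p)$. The central limit theorem shows that $\alpha_0>0$. If $P(\chi_p^2\ge u)\le\alpha_0$, then $z\ge z_0+1$, so (2.2) holds.

Let $u'=nu/(n+1)$, so that $P(T^*\ge u)=P(T\ge u')$. We may assume $u'\le n-1$. Then $u-u'\le1$, and Theorem 1 applies at $u'$. With $t=(u'-p)/n\in(0,1)$, the value of $g$ at $u'$ is at least $z_0^2t$. By concavity of the logarithm,
$$P(T\ge u')\le(1+cz_0^2t)^{-1/4}P(\chi_p^2\ge u')\le e^{-2e^2t}P(\chi_p^2\ge u').$$

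The $\chi_p^2$ density has logarithmic derivative $-(x-p+2)/(2x)$. When $x-p\ge\sqrt x$, it falls by at most a factor $e^2$ over $[x,\,x+x/(x-p)]$. The hazard rate at such $x$ is therefore at most $e^2(x-p)/x$. Integrating over $[u',u]$ gives
$$P(\chi_p^2\ge u')\le e^{e^2(u-p)/(n+1)}P(\chi_p^2\ge u)\le e^{2e^2t}P(\chi_p^2\ge u).$$
This proves Corollary 1.

The event in Corollary 2 implies $T^*(\boldsymbol\beta^0)\ge T^*(\hat{\boldsymbol\beta})+j\gamma\ge j\gamma$, so Corollary 1 applies. ∎
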